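# Bounded isotonic regression by completing the square

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luss and Rosset showed that isotonic regression with a penalty on the range of the fit is solved, on any partial order, by clipping the unpenalized fit at two explicit thresholds. We prove their theorem by completing one square. The part of the fit removed by clipping is itself isotonic, so it can be added to any competitor, and the sum cannot fit the data better than the unpenalized solution. The proof uses no optimality conditions, no projection theorem and no block structure. The range-constrained version follows at once, and the same comparison proves the extension to convex differentiable losses.

**MSC 2010 subject classifications:** Primary 62G08; secondary 62J07.

**Keywords and phrases:** Multivariate isotonic regression, range penalty, thresholding, elementary proof.

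**Contents**

1. Introduction
2. Thresholding for bounded isotonic regression
3. Properties of the argument
4. Discussion and conclusion

Appendix

## 1. Introduction

Least squares under order restrictions is a classical way to fit a monotone relationship. Let $y\in\mathbb R^n$ hold the responses at points $x_1,\dots,x_n$ of a partially ordered set, and let $\mathcal I=\{(i,j):x_i\preceq x_j\}$. Call $u\in\mathbb R^n$ *isotonic* if $u_i\le u_j$ for all $(i,j)\in\mathcal I$, and write $\mathcal K$ for the set of such vectors. The isotonic regression of $y$ is

$$\hat z=\arg\min_{u\in\mathcal K}\|y-u\|^2. \tag{1}$$

To limit overfitting, Luss and Rosset [6] add the penalty $\lambda(\max_i u_i-\min_i u_i)$ and call the result bounded isotonic regression (BIR). Their main theorem says that the BIR solution is $\hat z$ clipped from below and from above. Their proof takes Lagrange multipliers for the order constraints of (1), constructs $2n$ further multipliers, and checks seven groups of Karush–Kuhn–Tucker conditions.

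We show that the theorem follows directly from the definition (1). Only two facts about the order are needed, and both are immediate: a sum of isotonic vectors is isotonic, and applying a nondecreasing function to every entry of an isotonic vector leaves it isotonic. Section 2 gives the proof. Section 3 compares it with other arguments and treats general losses.

Several thresholding results precede [6] or run parallel to it. Fang and Meinshausen [3] proved the theorem for a total order, by solving the problem with fixed bounds and then determining the bounds. Chen et al. [2] treated a constraint on the range, on any partial order, through optimality conditions and a transportation problem. For bounds fixed in advance, see also Hu [5] and Ghazi et al. [4, Observation 12].

The closest arguments to ours also concern fixed bounds. Németh and Németh [7] use the isotonicity of the clipped-off part, together with Moreau's decomposition, to impose nonnegativity. Asgari and Neely [1, Lemma 4.2] add the clipped-off part to a competitor, for a total order and the interval $[0,1]$. That comparison vector is therefore not new. Our contribution is to notice that the clipped-off part also gives a sharp linear lower bound on the range penalty, and that completing the square with this linear term produces exactly the comparison vector. The fit and both free bounds are then shown to be optimal in a single step.

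## 2. Thresholding for bounded isotonic regression

We first prove the theorem, and then describe how its thresholds depend on $\lambda$. The proof does not rely on that description.

### 2.1. Direct derivation of the BIR solution

For $\lambda\ge0$, the BIR problem is

$$\begin{array}{ll}\min_{u,a,b} & \|y-u\|^2+\lambda(b-a)\\ \text{subject to} & u\in\mathcal K,\quad a\le u_i\le b\ \text{ for all } i.\end{array} \tag{2}$$

Write $t_+=\max(t,0)$. The following is Theorem 1 of [6]. The inequality $\hat a\le\hat b$ is implicit there, since (2) has no feasible point with $a>b$.

**Theorem 1.** *Let $\hat z$ solve (1), and let $\hat a\le\hat b$ satisfy*

$$2\sum_i(\hat a-\hat z_i)_+=\lambda=2\sum_i(\hat z_i-\hat b)_+. \tag{3}$$

*Put $\hat y_i=\max(\hat a,\min(\hat z_i,\hat b))$. Then $(\hat y,\hat a,\hat b)$ solves (2).*

*Proof.* Let $r=\hat z-\hat y$, so that $r_i=(\hat z_i-\hat b)_+-(\hat a-\hat z_i)_+$. Both $\hat y_i$ and $r_i$ are nondecreasing functions of $\hat z_i$. Hence $\hat y$ and $r$ are isotonic, and $(\hat y,\hat a,\hat b)$ is feasible. With the constant $C=2r^Ty-\|r\|^2$, every feasible $(u,a,b)$ satisfies

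$$\begin{aligned}\|y-u\|^2+\lambda(b-a)&\ \ge\ \|y-u\|^2+2r^Tu\\ &\ =\ \|y-(u+r)\|^2+C\ \ge\ \|y-\hat z\|^2+C.\end{aligned} \tag{4}$$

The first inequality holds because $a\le u_i\le b$ and, by (3), the positive entries of $2r$ sum to $\lambda$ and the negative entries to $-\lambda$. The second holds because $u+r$ is isotonic. At $(\hat y,\hat a,\hat b)$ both are equalities, since $\hat y_i=\hat b$ where $r_i>0$, $\hat y_i=\hat a$ where $r_i<0$, and $\hat y+r=\hat z$. □

As an illustration, take $y=(0,4,2,6)$ with the constraints $u_1\le u_3$, $u_2\le u_3$ and $u_2\le u_4$. Then $\hat z=(0,3,3,6)$. For $\lambda=2$ the thresholds are $1$ and $5$, so $\hat y=(1,3,3,5)$, $r=(-1,0,0,1)$ and $C=10$. The lower bound in (4) is $2+10=12$, and the objective at $\hat y$ is $4+2\cdot4=12$.

The thresholding formula of Chen et al. [2] is a direct consequence. We give it in the form quoted in [6].

**Corollary 2.** *Let $s\ge0$, and let $\hat a$ satisfy $\sum_i(\hat a-\hat z_i)_+=\sum_i(\hat z_i-\hat a-s)_+$. Then $\hat z$ clipped to $[\hat a,\hat a+s]$ minimizes $\|y-u\|^2$ among isotonic $u$ of range at most $s$.*

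*Proof.* Apply Theorem 1 with $\hat b=\hat a+s$ and with $\lambda$ equal to twice the common value of the two sums. Any competitor $u$ gives a feasible triple $(u,\min_i u_i,\min_i u_i+s)$, which pays the same penalty $\lambda s$. □

### 2.2. Thresholds along the regularization path

The thresholds in (3) cross when $\lambda$ is large, and the clipping formula must not be used beyond that point. For example, $y=\hat z=(0,1)$ and $\lambda=2$ give $\hat a=1$ and $\hat b=0$. The formula would return $(1,1)$, which is worse than $(\tfrac12,\tfrac12)$. The next statement locates the crossing and supplies the solution past it. For total orders it appears in [3].

**Proposition 3.** *Let $\bar y$ and $\bar z$ be the means of $y$ and $\hat z$, and let $\lambda^*=\sum_i|\hat z_i-\bar z|$. Equations (3) are solvable for every $\lambda\ge0$. If $\lambda\le\lambda^*$, every solution has $\hat a\le\hat b$. If $\lambda>\lambda^*$, then $\hat a>\hat b$, and (2) is solved by the constant fit $u_i=a=b=\bar y$.*

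*Proof.* Denote the left and right sides of (3) by $A(\hat a)$ and $B(\hat b)$. The function $A$ is continuous, vanishes up to $\min_i\hat z_i$, and then increases strictly to infinity. The function $B$ behaves in the mirrored way, and $A(\bar z)=B(\bar z)=\lambda^*$. For $\lambda=0$ the solutions are thus the pairs with $\hat a\le\min_i\hat z_i$ and $\hat b\ge\max_i\hat z_i$. For $\lambda>0$ the solution is unique. It satisfies $\hat a\le\bar z\le\hat b$ if $\lambda\le\lambda^*$, and $\hat a>\bar z>\hat b$ otherwise.

By Theorem 1 with $\hat a=\hat b=\bar z$, the constant fit $\bar z$ is optimal at $\lambda^*$. In particular it is the best constant, so $\bar z=\bar y$. Increasing $\lambda$ leaves its objective unchanged and lowers no other, so it stays optimal. □

## 3. Properties of the argument

We now consider what the proof dispenses with, and how it adapts when the loss is not quadratic.

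### 3.1. Comparison with proofs through optimality conditions

The positive and negative parts of $2r$ are the multipliers that Luss and Rosset attach to the upper and lower bounds. Their multipliers for the order constraints have no counterpart in (4). The existence theorem for those multipliers, the stationarity equations and the complementarity check over $\mathcal I$ are all replaced by the remark that $u+r$ is isotonic.

Another route to Theorem 1 is the theorem of Yu [9] on proximal maps. For closed proper convex $f$ and $g$, it gives $\operatorname{prox}_{f+g}=\operatorname{prox}_f\circ\operatorname{prox}_g$ whenever $\partial g(x)\subseteq\partial g(\operatorname{prox}_f(x))$ for all $x$. One takes $g$ to be the convex indicator of $\mathcal K$ and $f$ to be $\lambda/2$ times the range. It then remains to verify the inclusion of normal cones and to compute $\operatorname{prox}_f$. The latter task is already Theorem 1 without order constraints, whereas in (4) those constraints cost only two sentences.

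These routes, like the use of Moreau's decomposition in [7], rest on a first-order characterization of $\hat z$. Our proof does not even use the convexity of $\mathcal K$. For instance, replace $\mathcal K$ by $\mathcal K\cap\mathbb Z^n$ in (1) and (2). Whenever the thresholds $\hat a\le\hat b$ in (3) are integers, the proof holds word for word. Yet the first-order inequality $(y-\hat z)^T(v-\hat z)\le0$ for feasible $v$ can fail in that setting, as $n=1$, $y=\tfrac13$, $\hat z=0$, $v=1$ shows.

Finally, on a total order the range is the linear function $u_n-u_1$ (see Wu et al. [8] for this penalized estimator), and absorbing a linear penalty into a square is standard. On a general partial order the range is not linear. The first inequality in (4) supplies the linear function that takes its place.

### 3.2. Extension to other loss functions

Let $L_1,\dots,L_n$ be convex and differentiable on an open interval $J$, which may be $\mathbb R$, and put $L(u)=\sum_iL_i(u_i)$. Fitted values and thresholds are taken in $J$. Consider

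$$\begin{array}{ll}\min_{u,a,b} & L(u)+\lambda(b-a)\\ \text{subject to} & u\in\mathcal K,\quad a\le u_i\le b\ \text{ for all } i.\end{array} \tag{5}$$

The next result is Theorem 5 of [6]. Its proof, given in the Appendix, again uses $u+r$, with a tangent inequality in place of the completed square.

**Theorem 4.** *Let $\hat z$ minimize $L$ over the isotonic vectors, and let $\hat a\le\hat b$ satisfy*

$$\sum_i\big(L_i'(\hat a)-L_i'(\hat z_i)\big)_+=\lambda=\sum_i\big(L_i'(\hat z_i)-L_i'(\hat b)\big)_+. \tag{6}$$

*Put $\hat y_i=\max(\hat a,\min(\hat z_i,\hat b))$. Then $(\hat y,\hat a,\hat b)$ solves (5).*

This again yields a solution for every $\lambda\ge0$. The left side of (6) is continuous and nondecreasing in $\hat a$, and vanishes at $\min_i\hat z_i$. The right side is continuous and nonincreasing in $\hat b$, and vanishes at $\max_i\hat z_i$. They therefore take a common value $\lambda^*$ at some $c\in[\min_i\hat z_i,\max_i\hat z_i]$. For $\lambda\le\lambda^*$ the intermediate value theorem gives thresholds $\hat a\le c\le\hat b$. The constant $c$ is optimal at $\lambda^*$, and hence for all larger $\lambda$.

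## 4. Discussion and conclusion

The thresholding theorem rests on two properties of the vector $r$ removed by clipping. Its positive and negative parts each have mass $\lambda/2$, so $2r^Tu$ bounds the penalty from below. It is also isotonic, so adding it to a competitor respects the order. Completing the square joins these two facts. Nothing about $\mathcal I$ enters beyond the form $u_i\le u_j$ of the constraints, so the proofs apply to any directed graph and need no separate treatment of tied covariates.

## Appendix

### Proof of Theorem 4

As before, $\hat y$ and $r=\hat z-\hat y$ are isotonic, and $(\hat y,\hat a,\hat b)$ is feasible. Let $(u,a,b)$ be feasible. For small $t>0$ the vector

$$\hat z+t(u-\hat y)=(1-t)\hat z+t(u+r)$$

is isotonic and lies in $J^n$. The minimality of $\hat z$ therefore gives $\nabla L(\hat z)^T(u-\hat y)\ge0$.

Let $p_i\ge0$ and $q_i\ge0$ be the $i$th summands on the left and right of (6). Since $L_i'$ is nondecreasing, $p_i$ vanishes unless $\hat z_i<\hat a$, in which case $\hat y_i=\hat a$. Likewise $q_i$ vanishes unless $\hat z_i>\hat b$, in which case $\hat y_i=\hat b$. In every case $L_i'(\hat y_i)-L_i'(\hat z_i)=p_i-q_i$. By convexity,

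$$\begin{aligned}L(u)-L(\hat y)&\ \ge\ \nabla L(\hat y)^T(u-\hat y)\ \ge\ (p-q)^T(u-\hat y)\\ &\ =\ \sum_ip_i(u_i-\hat a)+\sum_iq_i(\hat b-u_i)\ \ge\ \lambda(a-\hat a)+\lambda(\hat b-b).\end{aligned}$$

This rearranges to $L(u)+\lambda(b-a)\ge L(\hat y)+\lambda(\hat b-\hat a)$. □

## References

[1] Asgari, K. and M. J. Neely (2026). Optimal regret for online storage control via cumulative policies. *arXiv:2609.21262*.

[2] Chen, X., Q. Lin, and B. Sen (2015). On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. *arXiv:1509.01877*. The thresholding result is Proposition 5.3, numbered 3.3 in the version cited in [6].

[3] Fang, Z. and N. Meinshausen (2012). LASSO isotone for high-dimensional additive isotonic regression. *Journal of Computational and Graphical Statistics 21*(1), 72–91.

[4] Ghazi, B., P. Kamath, R. Kumar, and P. Manurangsi (2022). Private isotonic regression. *Advances in Neural Information Processing Systems 35*. arXiv:2210.15175.

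[5] Hu, X. (1999). Application of the limit of truncated isotonic regression in optimization subject to isotonic and bounding constraints. *Journal of Multivariate Analysis 71*, 56–66.

[6] Luss, R. and S. Rosset (2017). Bounded isotonic regression. *Electronic Journal of Statistics 11*, 4488–4514.

[7] Németh, A. B. and S. Z. Németh (2012). How to project onto the monotone nonnegative cone using Pool Adjacent Violators type algorithms. *arXiv:1201.2343*.

[8] Wu, J., M. C. Meyer, and J. D. Opsomer (2015). Penalized isotonic regression. *Journal of Statistical Planning and Inference 161*, 12–24.

[9] Yu, Y. (2013). On decomposing the proximal map. *Advances in Neural Information Processing Systems 26*, 91–99.
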